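# Initial Data Variance Is Not Forgotten: Tight Convergence Rates of D-SPIDER-SFO and Linear Gossip Methods for Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias-corrected decentralized algorithms such as D², gradient tracking and D-SPIDER-SFO are regarded as insensitive to the data variance among workers. Their nonconvex guarantees still contain the variance $\zeta_0^2$ at the starting point, and it has been unclear whether this term reflects a real cost. We show that it does, and we determine the cost. On a ring with $n$ workers, every linear gossip method that communicates locally, and whose average follows constant-step gradient descent, needs $\Omega(n(L\Delta)^{3/4}\zeta_0^{1/2}\epsilon^{-2})$ communication rounds to find an $\epsilon$-approximate stationary point. This holds for every tuning, every amount of memory, and every output in the span of the observed gradients. With momentum of order $p$, the exponent of $\zeta_0$ becomes $1/(p+2)$, and we attain it for each $p$. For D-SPIDER-SFO we prove matching upper and lower bounds in the step size, the batch size and the restart period. Its optimal number of rounds grows as $\zeta_0^{1/2}$ with unlimited batches, but as $\zeta_0^2$ if its gradient cost is to remain optimal.

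## 1 Introduction

In decentralized optimization, workers minimize the average of their local losses by exchanging information with their neighbors. When the local data differ, the local gradients pull the workers apart. D-PSGD (Lian et al. 2017) is slowed down by this effect, and Koloskova et al. (2020) proved that the slowdown is real. EXTRA (Shi et al. 2015), D² (Tang et al. 2018) and gradient tracking (Nedić, Olshevsky, and Shi 2017) add a correction that cancels the difference in the long run.

These corrections have been combined with variance reduction. Pan, Liu, and Wang (2019) joined D² with SPIDER (Fang et al. 2018). Their algorithm, D-SPIDER-SFO, uses $\mathcal O(\epsilon^{-2})$ rounds and $\mathcal O(\epsilon^{-3})$ stochastic gradients. Both coefficients contain the initial data variance $\zeta_0^2$, which they attribute to decentralization. Xin, Khan, and Kar (2021; 2022) obtained linear speedup with gradient tracking.

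The sharpest dependence on $\zeta_0$ that we know for D² is due to Alghunaim and Yuan (2022). With exact gradients, step size $\eta$ and spectral gap $\gamma$, their iteration bound has the form
$$\big(\Delta/\eta+(\eta L/\gamma)^2\zeta_0^2\big)\,\epsilon^{-2}.$$
After tuning $\eta$, it grows as $\zeta_0^{2/3}$.

On the other hand, the lower bounds of Lu and De Sa (2021) and Yuan et al. (2022) do not involve $\zeta_0$. Alghunaim, Cai, and Sayed (2026) gave a lower bound for the noise term of gradient tracking. Some algorithms suppress $\zeta_0$ by averaging gradients over essentially the whole network before they move (Lu and De Sa 2021; Luo et al. 2022; Takezawa et al. 2023). To the best of our knowledge, no result shows that bias-corrected methods lose anything in the leading term without such a step.

In this paper, we show that the initial disagreement can carry all workers uphill, after which they must descend much more than the initial gap $\Delta$. Table 1 summarizes the results. Our contributions are the following.

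1. We prove a lower bound that is polynomial in $\zeta_0$ for all linear gossip methods with a given momentum order (Theorem 1). We attain it for every order (Theorem 2).
2. We improve the guarantee of D-SPIDER-SFO (Theorem 3) and show that each term of the new iteration bound is necessary (Theorem 4).
3. We determine how $\zeta_0$ forces D-SPIDER-SFO to trade communication against gradient cost (Corollary 1).

**Table 1:** Communication rounds on the ring ($\gamma\asymp n^{-2}$), multiplied by $\epsilon^2$, for large $\zeta_0$ and small $\epsilon$.

| Algorithm | Rounds $\times\,\epsilon^2$ | Source |
|---|---|---|
| Any | $\Omega(L\Delta/\sqrt\gamma)$ | Lu and De Sa; Yuan et al. |
| D², exact gradients | $\mathcal O((L\Delta/\gamma)^{2/3}\zeta_0^{2/3})$ | Alghunaim and Yuan, tuned |
| D² or D-SPIDER-SFO, exact gradients | $\Theta((L\Delta/\gamma)^{3/4}\zeta_0^{1/2})$ | Theorems 3 and 4 |
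| D-SPIDER-SFO, optimal gradient cost | $\Theta(\zeta_0^2/\gamma)$ | Corollary 1 |
| Best local linear gossip method of order $p$ | $\Theta_p\big(\frac{L\Delta}{\sqrt\gamma}(\frac{\zeta_0^2}{L\Delta})^{1/(2p+4)}\big)$ | Theorems 1 and 2 |

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm. For a matrix with $n$ columns, $|X|=\|X\|_F/\sqrt n$. We put $\Pi=I-\mathbf 1\mathbf 1^T/n$. For sequences indexed by $k\ge0$, $*$ is convolution and $\|\cdot\|_1,\|\cdot\|_2$ are the usual norms. The letters $c,C$ denote positive absolute constants that may change between lines, and $c_p,C_p$ depend only on $p$.

## 2 Basics and Motivation

### 2.1 Decentralized Optimization Problems

The goal is to minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^N$, where only worker $i$ can query $f_i$. The dimension is unrestricted, and all workers start from $0$. We write
$$X_k=[x_{k,1},\dots,x_{k,n}],\qquad \bar x_k=X_k\mathbf 1/n,\qquad \partial f(X_k)=[\nabla f_1(x_{k,1}),\dots,\nabla f_n(x_{k,n})].$$

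Communication uses a symmetric matrix $W$ with $W\mathbf 1=\mathbf 1$. By *the ring* we mean the matrix in the experiments of Pan, Liu, and Wang: $W_{ii}=1/2$ and $W_{i,i\pm1}=1/4$, with indices modulo $n$. We take $n$ divisible by $8$.

### 2.2 D-SPIDER-SFO

Worker $i$ has a stochastic gradient oracle $g_i(x;\xi)$ and keeps an estimator $g_{k,i}$. If $q$ divides $k$, this estimator is the mean of $S_1$ fresh samples at $x_{k,i}$. Otherwise it is $g_{k-1,i}$ plus the mean of $S_2$ fresh differences $g_i(x_{k,i};\xi)-g_i(x_{k-1,i};\xi)$. With $G_k=[g_{k,1},\dots,g_{k,n}]$ and $X_{-1}=X_0=G_{-1}=0$, the update is
$$X_{k+1}=\big(2X_k-X_{k-1}-\eta(G_k-G_{k-1})\big)W. \tag{1}$$
With an exact oracle, $G_k=\partial f(X_k)$ for all $q,S_1,S_2$, and (1) is D².

## 3 The Cost of Initial Data Variance

In this section, we first define the problem class and the algorithm class. We then explain the mechanism and state the bounds. All proofs are in the Supplementary Material.

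### 3.1 Settings and Assumptions

**Definition 1.** A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$.

**Assumption 1.**

1. **Smoothness:** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
2. **Oracle:** Samples are independent, $g_i(x;\xi)$ is unbiased with variance at most $\sigma^2$, and $\mathbb E\|g_i(x;\xi)-g_i(y;\xi)\|^2\le L^2\|x-y\|^2$.
3. **Spectral gap:** The eigenvalues of $W$ on $\mathbf 1^\perp$ lie in $[0,1-\gamma]$, with $\gamma=1-\lambda_2>0$.
4. **Initial data variance:** $\frac1n\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2\le\zeta_0^2$.

An *instance* is a family of losses and oracles satisfying Assumption 1.

**Definition 2.** A *linear gossip method* with $R$ rounds per iteration is an algorithm whose iterates, under exact gradients, satisfy
$$X_k=-\sum_{j<k}\partial f(X_j)\,P_{k,j}(W),$$
where the $P_{k,j}$ are fixed real polynomials with
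$$\deg P_{k,j}\le R(k-j),\qquad P_{k,j}(1)=h_{k-j},\qquad h_t=w_0+\dots+w_{t-1}.$$
Here $w_t\ge0$ and $0<\sum_tw_t<\infty$. The method has *momentum order* $p$ if $\sum_tw_tz^t$ is a ratio of two polynomials of degree at most $p$.

The degree bound says that information travels at most $R$ hops per iteration. The condition at $1$ says that $\bar x_{k+1}=\bar x_k-\sum_tw_t\bar g_{k-t}$, where $\bar g_k$ is the mean of the local gradients. Apart from this, the polynomials are arbitrary. They may vary with time and depend on $n,L,\Delta,\zeta_0$ and $\epsilon$.

**Remark 1.** Order $0$ means that the average follows gradient descent with a constant step size. This covers D-PSGD, EXTRA, D², D-SPIDER-SFO, gradient tracking, and the methods of Xin, Khan, and Kar, all with $R\le2$. Heavy-ball and Nesterov momentum have order $1$, as does the method of Huang, Pu, and Nedić (2024). Describing methods by their linear response follows Sundararajan, Van Scoy, and Lessard (2018).

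### 3.2 Core Idea

We first give a heuristic for order $0$. For about $n$ iterations, a worker on the ring hears nothing from the opposite side. It follows its own gradient for a distance of about $\eta\zeta_0n$. A smooth loss can turn this disagreement into a force of size $L\eta\zeta_0n$ that points the same way at all workers. This force moves the average by $D\approx\eta^2L\zeta_0n^2$.

Within distance $D$, the loss can rise by $LD^2$. We place a terrace at that height and start a long, slow descent from it. The descent takes $LD^2/(\eta\epsilon^2)$ iterations, even if the workers agree perfectly by then. The total is
$$\big(\Delta/\eta+\eta^3L^3n^4\zeta_0^2\big)\,\epsilon^{-2},$$
and minimizing over $\eta$ gives $\zeta_0^{1/2}$.

D-SPIDER-SFO has two further costs. First, its disagreement oscillates for $n^2$ iterations. Second, the SPIDER estimator records noise in proportion to this motion and keeps it until the next restart. That noise acts as a constant force for $q$ iterations, and it can also push the workers uphill.

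### 3.3 Convergence Rate Analysis

**Theorem 1.** *Consider the ring with $n\ge24(p+1)R$. Let $\zeta_0^2\ge L\Delta$ and $\epsilon^2\le cL\Delta/n^2$. For every linear gossip method of order $p$ with $R$ rounds per iteration, there is an instance with exact gradients such that the span of the gradients from the first $K$ iterations contains no $\epsilon$-stationary point unless*
$$RK\ \ge\ c_p\,n\,\Big(\frac{\zeta_0^2}{L\Delta}\Big)^{\frac1{2p+4}}\,\frac{L\Delta}{\epsilon^2}.$$
*The local losses of this instance differ only by linear terms.*

To attain this bound, we pass the gradients through $p$ momentum buffers. Each buffer is mixed with the neighbors, as the single buffer of Yu, Jin, and Yang (2019) is. Let $\beta=8p\eta L$, $M^{(0)}_k=\partial f(X_k)$, $M^{(l)}_{-1}=0$, and
$$M^{(l)}_k=(1-\beta)M^{(l)}_{k-1}W+\beta M^{(l-1)}_k,\qquad l=1,\dots,p. \tag{2}$$
We then apply (1) with $M^{(p)}_k$ in place of $G_k$. From now on,
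$$s=\frac{\eta L}{\gamma},\qquad \chi=\frac{q\eta^2L^2}{nS_2}.$$

**Theorem 2.** *Under Assumption 1, with exact gradients and $s\le1/(8p+8)$, this method satisfies*
$$\sum_{k\ge0}\|\nabla f(\bar x_k)\|^2\le C\frac\Delta\eta+C_p\,s^{2p+3}\zeta_0^2.$$
*In the setting of Theorem 1, replace $W$ by a suitable polynomial in $W$ of degree $R=\lfloor n/(24(p+1))\rfloor$ and tune $\eta$. The result is a linear gossip method of order $p$ that attains the bound of Theorem 1 up to a factor $C_p$.*

We now turn to D-SPIDER-SFO with stochastic gradients.

**Theorem 3.** *There are absolute constants $c_1\le1/8$ and $C_1$ such that the following holds under Assumption 1. If $s\le c_1$, $\chi\le c_1$ and $K\ge q\ge n$, then D-SPIDER-SFO satisfies*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x_k)\|^2\le C_1\Big(\frac{l_*}{K}+\frac{\sigma^2}{nS_1}\Big),\qquad l_*=\frac\Delta\eta+s^3\zeta_0^2+\frac{\chi\zeta_0^2}{\gamma}.$$

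We say that $K$ iterations *suffice* if $\mathbb E\min_{k<K}\|\nabla f(\bar x_k)\|^2\le\epsilon^2$ on every instance. This lets the algorithm choose its best iterate for free.

**Theorem 4.** *Run D-SPIDER-SFO on the ring with $\epsilon^2\le cL\Delta/n^2$, and suppose that $K$ iterations suffice.*

*(a) For all $\eta,q,S_1,S_2$, we have $K\ge c\big(\Delta/\eta+\min\{1,s\}^3\zeta_0^2\big)\epsilon^{-2}$.*

*(b) If $s\le1$, $\sigma\ge\zeta_0$ and $Cn/(\eta L)\le q\le\Delta/(72\eta\epsilon^2)$, then also $K\ge c\,\chi\zeta_0^2/(\gamma\epsilon^2)$.*

Thus $l_*$ is the correct coefficient. With exact gradients and $\zeta_0^2\ge L\Delta/\gamma$, optimizing over all $\eta>0$ gives $\Theta((L\Delta/\gamma)^{3/4}\zeta_0^{1/2}\epsilon^{-2})$ iterations.

Call the parameters *admissible* if $s\le c_1$, $\chi\le c_1$, $q\ge n$ and $S_1\ge2C_1\sigma^2/(n\epsilon^2)$. For small $\epsilon$, every algorithm needs $\Omega(L\Delta\sigma/(n\epsilon^3))$ samples per worker (Arjevani et al. 2023). The next result gives the number of rounds needed to stay within a factor $\Lambda$ of this cost.

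**Corollary 1.** *Fix the ring, $L$, $\Delta$, $\sigma\ge\zeta_0>0$ and $\Lambda\ge C$. Allow each worker $\Lambda L\Delta\sigma/(n\epsilon^3)$ samples. For all sufficiently small $\epsilon$, the least number of iterations that suffice, over all admissible parameters within this budget, is*
$$\Theta\left(\frac1{\epsilon^2}\left[\frac{L\Delta}\gamma+\Big(\frac{L\Delta}{\gamma}\Big)^{3/4}\zeta_0^{1/2}+\frac{\zeta_0^2}{\gamma\Lambda^2}\right]\right).$$

**Remark 2.** Neither the topology nor $\zeta_0$ has to appear in the coefficient of $\epsilon^{-3}$ for D-SPIDER-SFO. However, removing them makes the number of rounds quadratic in $\zeta_0$.

**Remark 3.** Our lower bounds concern the stated algorithms and cannot hold for all algorithms. Workers can first average their initial gradients and then subtract constant offsets that sum to zero. With exact gradients, this makes $\zeta_0$ negligible at an additive cost. Theorem 1 shows that no consensus mechanism within its scope can replace this step.

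The oracle in Theorem 4(b) satisfies Assumption 1 but is not the gradient of a sample loss. All other lower-bound instances use exact gradients.

## 4 Conclusion

We have shown that, for nonconvex problems, the initial data variance enters the leading coefficient of the communication cost of linear gossip methods. We found its optimal exponent for every momentum order. For D-SPIDER-SFO, we also found the order of the trade-off between rounds and samples. It remains open whether Theorem 1 extends to momentum weights of both signs.

---

# Supplementary Material

## A Basics

Recursion (1) gives $X_k=-\sum_{j<k}G_jP_{k-j}(W)$, where
$$\sum_{t\ge1}P_t(\lambda)z^t=\frac{\eta\lambda z(1-z)}{1-2\lambda z+\lambda z^2}.$$
Hence $\deg P_t\le t$ and $P_t(1)=\eta$. Let $U_t=P_1+\dots+P_t$, with $P_t=U_t=0$ for $t\le0$. For $\lambda=\cos^2\vartheta$ with $\vartheta\in(0,\pi/2]$, and $t\ge1$, partial fractions give
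$$P_t(\lambda)=\eta\lambda^{t/2}\cos t\vartheta,\qquad U_t(\lambda)=\frac{\eta\lambda^{(t+1)/2}\sin t\vartheta}{\sqrt{1-\lambda}}. \tag{3}$$
So the sequences $\pi_t=\|P_t(W)\Pi\|$ and $\mu_t=\|U_t(W)\Pi\|$ satisfy
$$\|\pi\|_1\le\frac{2\eta}\gamma,\qquad\|\pi\|_2\le\frac\eta{\sqrt\gamma},\qquad\|\mu\|_1\le\frac{2\eta}{\gamma^{3/2}},\qquad\|\mu\|_2\le\frac\eta\gamma. \tag{4}$$

On the ring, $\lambda_2=\cos^2(\pi/n)$. Therefore $4/n^2\le\gamma\le10/n^2$ and $\lambda_2^{n^2/2}\ge e^{-6}$. By (3),
$$\begin{aligned}|U_k(\lambda_2)|&\ge\eta/(600\sqrt\gamma)&&\text{for at least }n^2/2\text{ indices }k<n^2,\\ |P_k(\lambda_2)|&\ge\eta/600&&\text{for at least }n^2/2\text{ indices }1\le k\le n^2.\end{aligned} \tag{5}$$

Let $A^\circ$ be the matrix with columns $\zeta_0(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)^T$. Then $A^\circ W=\lambda_2A^\circ$ and $A^\circ\mathbf 1=0$.

Finally, fix a nondecreasing $C^2$ function $\theta$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$, with $\theta'\le4$ and $|\theta''|\le24$. A rescaling of $10x^3-15x^4+6x^5$ has these properties.

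## B Proofs of Theorem 1 and Theorem 4(a)

Fix a linear gossip method on the ring. Its response time is
$$\tau=\min\{t\ge1:Lth_t\ge1\}.$$

We use the function $F_T:\mathbb R^T\to\mathbb R$ of Carmon et al. (2020). It is a sum of $T$ terms, each of absolute value below $12$. By Lemma 2 of Arjevani et al. (2023):

- $\nabla F_T$ is $152$-Lipschitz, and $\|\nabla F_T\|_\infty\le23$;
- if $|y^{(l)}|\le1/2$ for all $l>m$, then $\partial_lF_T(y)=0$ for all $l>m+1$;
- if $y^{(T)}=0$, then $\|\nabla F_T(y)\|>1$.

For $B\ge\Delta$, put
$$\ell=\frac{2432\epsilon}L,\qquad T_B=\Big\lfloor\frac B{48\epsilon\ell}\Big\rfloor,\qquad\Phi_B(y)=2\epsilon\ell\big(F_{T_B}(y/\ell)+12T_B\big).$$
Then $\Phi_B$ is $(L/8)$-smooth with values in $[0,B]$, so $\|\nabla\Phi_B\|\le\sqrt{LB}/2$. Its gradient norm exceeds $2\epsilon$ whenever its last coordinate is zero. Since $\epsilon^2\le cL\Delta/n^2$, we have $T_B-1\ge2n^2$ and $T_B-1\ge cLB/\epsilon^2$.

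**Lemma 1.** *Let $y_k=-\sum_{j<k}h_{k-j}b_j\nabla\Phi_B(y_j)$ with $b_j\in[0,1]$. Then the last coordinate of $\nabla\Phi_B(y_k)$ is zero for all $k<(T_B-1)\tau$.*

*Proof.* We show by induction on $k$ that $\partial_l\Phi_B(y_k)=0$ whenever $k<(l-1)\tau$. If $k<l\tau$, the induction hypothesis gives
$$|y_k^{(l)}|\le46\epsilon(h_1+\dots+h_{\tau-1})\le46\epsilon/L\le\ell/2.$$
The second property of $F_T$, with $m=\lfloor k/\tau\rfloor$, completes the step. ∎

The next lemma turns early disagreement into a long descent.

**Lemma 2.** *Let $t$ be an integer with $\tau\le t\le n^2\tau$, and let $\kappa=10^{-4}/(th_t)$. Let $A=[a_1,\dots,a_n]$ satisfy $A\mathbf 1=0$ and $|A|=\zeta_0$, with $A^TA$ circulant.*

*Suppose that $a>0$ and $m\ge1$ have the following property. For every sequence $\kappa_j\in[0,\kappa]$, the polynomials*
$$Q_k=\sum_{j<k}(1-\kappa_jQ_j)P_{k,j} \tag{6}$$
*satisfy $|AQ_k(W)|\ge a$ for at least $m$ indices $k<t$.*

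*Then there is an instance with exact gradients, whose losses differ by linear terms, such that the span of the gradients from the first $K$ iterations contains no $\epsilon$-stationary point unless*
$$K\ge\frac c{\epsilon^2}\Big(\tau L\Delta+\frac{(\kappa ma)^2}t\Big).$$

*Proof.* Set
$$I=\frac{\kappa ma}4,\qquad D=\frac{Ih_t}2,\qquad B=\frac{D^2}{400th_t}.$$
Since $L\tau h_t\ge1$, we have $B\le LD^2/400$ and $\tau LB\ge I^2/(1600t)$. It is therefore enough to prove $K\ge c\tau L\max\{\Delta,B\}/\epsilon^2$. If $B\le\Delta$, take $f_i=\Phi_\Delta$ for all $i$ and apply Lemma 1. Assume now that $B>\Delta$.

*The instance.* The variable is $(e,v,y,y')$, where $v$ is a scalar. Let $\mathcal K=\{(e,v):\|e\|\le v\}$, and define
$$f_i=\langle a_i,e\rangle+\frac\kappa2\operatorname{dist}^2\big((e,v),\mathcal K\big)+\big(1-\theta(v/D)\big)\Phi_\Delta(y)+\theta(v/D)\big(B+\Phi_B(y')\big).$$
We have $f\ge0$ and $f(0)\le\Delta$, and the data variance is $\zeta_0^2$. The distance term is $\kappa$-smooth, with $\kappa\le L/2$. The Hessian of the last two terms has norm at most
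$$\frac{48B}{D^2}+\frac{4\sqrt{LB}}D+\frac L8\le\frac L2.$$
So Assumption 1 holds.

The gradient of the distance term is $0$ on $\mathcal K$ and $\kappa(e,v)$ on $-\mathcal K$. Elsewhere it is $\frac\kappa2(\|e\|-v)(e/\|e\|,-1)$. Its $e$-part is thus $\kappa'e$, where $\kappa'\in[0,\kappa]$ depends only on $(\|e\|,v)$.

We call minus its $v$-part the *push*. The push is at least $\frac\kappa2(\|e\|-v)_+$. We call the $v$-derivative of the last two terms of $f_i$ the *slope*. The slope lies between $0$ and $8B/D=I/(100t)$, and it vanishes unless $D/2<v<D$.

*Symmetry.* We claim that all workers hold the same $(v_k,y_k,y'_k)$, and that their $e$-blocks form the matrix $-AQ_k(W)$ for some sequence $\kappa_j$ in (6). Suppose this holds up to time $k$. The Gram matrix of $AQ_k(W)$ is circulant, so all its columns have the same norm. Hence all workers have the same $\kappa'$ and the same gradient in $(v,y,y')$. Definition 2 then gives the claim at time $k+1$.

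*The climb.* Let $I_j$ be the sum of push minus slope over the times $0,\dots,j$. Summation by parts gives
$$v_k=\sum_{j<k}w_{k-1-j}I_j. \tag{7}$$
Also, for $k\le t$, the value $v_k$ is at most $h_t$ times the total push before time $k$.

The total push before time $t$ is at least $I$. Indeed, if $v_k\le a/2$ at all $m$ indices of the hypothesis, each contributes at least $\kappa a/4$. Otherwise the total push exceeds $a/(2h_t)\ge\kappa ta\ge I$.

The total slope before time $2t$ is at most $I/50$. If the slope is positive at a time $k<t$, then $v_k>D/2$, so the earlier pushes sum to at least $I/4$. It follows that $I_j\ge0$ for $j<t$, and that $I_j\ge I/2$ for $t-1\le j<2t$.

Now let $k\ge2t$, and suppose that the slope vanishes at the times $2t,\dots,k-1$. Then $I_j\ge I/2$ for $t-1\le j<k$. By (7),
$$v_k\ge\frac I2h_{k-t+1}\ge D,$$
so the slope also vanishes at time $k$. By induction, $\theta(v_k/D)=1$ for all $k\ge2t$.

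*The descent.* The $y$-gradient is zero from time $2t$ on, and $2t\le(T_\Delta-1)\tau$. By Lemma 1, its last coordinate is therefore zero at all times. The last coordinate of the $y'$-gradient is zero before time $(T_B-1)\tau$.

For $K\le(T_B-1)\tau$, every point in the span of the gradients thus has both last coordinates equal to zero. At such a point,
$$\|\nabla f\|^2>4\epsilon^2\big((1-\theta)^2+\theta^2\big)\ge2\epsilon^2.\qquad∎$$

A method of low order cannot respond weakly at first and strongly soon afterwards. The following bound is in the spirit of Turán's power-sum inequalities.

**Lemma 3.** *For a method of order $p$ and integers $t\ge r\ge p+1$, we have $h_t\le(5(p+1)t/r)^ph_r$.*

*Proof.* We have $\sum_{t\ge0}h_{t+1}z^t=(1-z)^{-1}\sum_tw_tz^t$, and $w$ is summable. So $(h_t)_{t\ge1}$ satisfies a linear recurrence of order $p+1$ whose characteristic roots lie in the closed unit disc.

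Let $b=\lfloor r/(p+1)\rfloor$ and $u_l=h_{b(l+1)}$. Apply the Cayley–Hamilton theorem to the $b$-th power of the companion matrix. This shows that $(u_l)$ also satisfies such a recurrence, with roots $z_0,\dots,z_p$ in the closed unit disc.

By Newton interpolation, modulo $\prod_{i\le p}(z-z_i)$,
$$z^l\equiv\sum_{j\le p}d_j\prod_{i<j}(z-z_i).$$
Each $d_j$ is a sum of $\binom lj$ monomials in the roots. The absolute values of the coefficients of the $j$-th product sum to at most $2^j$. Since $u_0,\dots,u_p\in[0,h_r]$,
$$u_l\le\sum_{j\le p}2^j\binom ljh_r\le(1+2l)^ph_r.$$
Take $l=\lceil t/b\rceil-1\le2(p+1)t/r$ and use $h_t\le u_l$. ∎

**Proof of Theorem 1.** Let $r=\lfloor n/(24R)\rfloor\ge p+1$ and $t=\max\{\tau,3r\}$. Let $A$ be the $n\times n$ circulant matrix whose first row consists of $n/2$ entries $\zeta_0/\sqrt n$ followed by $n/2$ entries $-\zeta_0/\sqrt n$.

For each $i$, half of the rows are constant within distance $n/8$ of position $i$. Hence
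$$|AQ(W)|\ge\zeta_0|Q(1)|/\sqrt2\qquad\text{whenever }\deg Q\le n/8.$$
This applies to $Q_k$ for $k<3r$, because $\deg Q_k\le Rk$.

Write $\bar h_k=h_1+\dots+h_k$. For $k\le t$ we have $\kappa\bar h_k\le1/2$, so induction in (6) gives $\bar h_k/2\le Q_k(1)\le\bar h_k$. For $2r\le k<3r$ we have $\bar h_k\ge rh_r$, and $h_r>0$ by Lemma 3.

Lemma 2 thus applies with $m=r$ and $a=\zeta_0rh_r/3$. By Lemma 3, $\kappa ma\ge c_p\zeta_0r(r/t)^{p+1}$. Therefore
$$K\epsilon^2\ge c_p\big(\tau L\Delta+\zeta_0^2\,r\,(r/t)^{2p+3}\big).$$

Let $\omega=(\zeta_0^2/(L\Delta))^{1/(2p+4)}\ge1$. If $t>3r\omega$, then $\tau=t$, and the first term is at least $r\omega L\Delta$. Otherwise the second term is at least $c_pr\omega L\Delta$. Finally, $Rr\ge n/48$. ∎

**Proof of Theorem 4(a).** Here $h_t=\eta$ and $\tau=\lceil1/(\eta L)\rceil$. Take $A=A^\circ$ and $t=\max\{\tau,n^2\}$. For $k<t$, (3) and (6) give
$$|Q_k(\lambda_2)-U_k(\lambda_2)|\le10^{-4}\max_{j<t}|Q_j(\lambda_2)|.$$
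Since $|U_k(\lambda_2)|\le\eta/\sqrt\gamma$, this maximum is at most $2\eta/\sqrt\gamma$.

By (5), Lemma 2 applies with $m=n^2/2$ and $a=10^{-3}\eta\zeta_0/\sqrt\gamma$. It gives
$$K\epsilon^2\ge c\big(\tau L\Delta+\zeta_0^2(n^2/t)^3\big).$$
It remains to note that $\tau L\ge1/\eta$ and $n^2/t\ge c\min\{1,s\}$. ∎

## C Proofs of Theorems 2 and 3

The usual descent argument charges the gradient error by its squared $\ell_2$ norm. We charge its transient part by $\eta L$ times its squared $\ell_1$ norm, which is smaller when the transient is short. In this section, sequences are restricted to $0\le k<K$.

**Lemma 4.** *Let $x_0=0$ and $x_{k+1}=x_k-\eta g_k$, with $\eta L\le1/4$. Write $\mathsf g_k=\|g_k\|$. Suppose that*
$$\|g_k-\nabla f(x_k)\|\le\alpha_k+\rho_k,\qquad\rho=\varphi*\mathsf g+\nu,$$
*where $\alpha,\varphi,\nu$ are nonnegative, $\|\varphi\|_1\le1/4$ and $\|\varphi\|_2^2\le\eta L$. Then*
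$$\sum_{k<K}\|\nabla f(x_k)\|^2+\|\rho\|_2^2\le C\Big(\frac\Delta\eta+\eta L\|\alpha\|_1^2+\|\nu\|_2^2\Big).$$

*Proof.* Put $a_k=\|\nabla f(x_k)\|$ and $\Gamma=\max_{k\le K}f(x_k)-\inf f$. Smoothness and $a_k\rho_k\le a_k^2/4+\rho_k^2$ give
$$f(x_{k+1})\le f(x_k)-\tfrac\eta2a_k^2+\eta a_k\alpha_k+2L\eta^2\alpha_k^2+\tfrac32\eta\rho_k^2.$$
Since $a_k^2\le2L\Gamma$, we have $\eta\sum_ka_k\alpha_k\le\Gamma/4+2L\eta^2\|\alpha\|_1^2$.

Summing up to each index shows that both $\Gamma$ and $\frac\eta2\|a\|_2^2$ are at most
$$\Gamma/4+\Delta+4L\eta^2\|\alpha\|_1^2+\tfrac32\eta\|\rho\|_2^2.$$
Hence $\|a\|_2\le C(\Delta/\eta+\eta L\|\alpha\|_1^2)^{1/2}+2\|\rho\|_2$.

Since $\mathsf g\le a+\rho+\alpha$, Young's convolution inequality gives
$$\|\rho\|_2\le\tfrac14(\|a\|_2+\|\rho\|_2)+\sqrt{\eta L}\,\|\alpha\|_1+\|\nu\|_2.$$
The last two inequalities prove the claim. ∎

**A pathwise bound.** We treat both theorems together. Let $\partial f(X_k)+N_k$ be the gradients fed into the method, and let $\bar g_k$ be their mean. In Theorem 2, $N_k=0$. In Theorem 3, $p=0$ and $N_k$ is the SPIDER error.

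Each buffer in (2) multiplies the generating function of $P_t$ by $\beta/(1-(1-\beta)\lambda z)$. We keep the names $P_t,U_t,\pi,\mu$ for the resulting method. The $\ell_1$ bounds in (4) gain the factor $\varrho=(\beta/\gamma)^p=(8ps)^p\le1$, where $\varrho=1$ for $p=0$. The weights of the average satisfy
$$\sum_tw_tz^t=\eta\Big(\frac\beta{1-(1-\beta)z}\Big)^p.$$
They are nonnegative with sum $\eta$, and
$$\sum_{t\ge1}(\eta-h_t)=\sum_ttw_t\le\frac1{8L}. \tag{8}$$

Let $\delta_k=|X_k\Pi|$, and let $d_k=\|\bar x_k-\bar x_{k-1}\|$ with $d_0=0$. Put $J_k=\partial f(\bar x_k\mathbf 1^T)$. Then
$$|J_0\Pi|\le\zeta_0,\qquad|J_k-J_{k-1}|\le Ld_k,\qquad|\partial f(X_k)-J_k|\le L\delta_k.$$
Summation by parts gives
$$\sum_{j<k}J_jP_{k-j}(W)=J_0U_k(W)+\sum_{1\le j<k}(J_j-J_{j-1})U_{k-j}(W).$$
Therefore
$$\delta\le\zeta_0\mu+L\mu*d+L\pi*\delta+u,\qquad u_k=\Big|\sum_{j<k}N_jP_{k-j}(W)\Pi\Big|.$$

Since $L\|\pi\|_1\le1/2$, the sum $\mathcal R$ of all convolution powers of $L\pi$, including the zeroth, has $\|\mathcal R\|_1\le2$. Iterating the last inequality gives
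$$\delta\le\mathcal R*(\zeta_0\mu+L\mu*d+u). \tag{9}$$

As is usual for momentum methods, introduce the auxiliary points $\hat x_k=-\eta\sum_{j<k}\bar g_j$. Then $\bar x_k-\hat x_k=\sum_{j<k}(\eta-h_{k-j})\bar g_j$, and
$$\|\bar g_k-\nabla f(\hat x_k)\|\le L\delta_k+L\|\bar x_k-\hat x_k\|+\|N_k\mathbf 1/n\|.$$
With $\mathsf g_k=\|\bar g_k\|$, we also have $d\le w'*\mathsf g$, where $w'$ is $w$ delayed by one step.

By (9), the error bound of Lemma 4 holds for $\hat x$ with
$$\alpha=L\zeta_0\,\mathcal R*\mu,\qquad\varphi=\varphi'+L^2\mathcal R*\mu*w',\qquad\nu_k=L(\mathcal R*u)_k+\|N_k\mathbf 1/n\|,$$
where $\varphi'_0=0$ and $\varphi'_t=L(\eta-h_t)$ for $t\ge1$.

By (8), $\|\varphi'\|_1\le1/8$ and $\|\varphi'\|_2^2\le\eta L/8$. The other part of $\varphi$ has $\ell_1$ norm at most $4s^{3/2}\sqrt{\eta L}$. For $s\le1/8$, both conditions on $\varphi$ follow.

Moreover, $\|\alpha\|_1\le4s\varrho\zeta_0/\sqrt\gamma$ and $\|\nabla f(\bar x_k)\|\le\|\nabla f(\hat x_k)\|+\rho_k$. Put $\Theta=\Delta/\eta+s^3\varrho^2\zeta_0^2$. Lemma 4 yields
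$$\sum_{k<K}\|\nabla f(\bar x_k)\|^2\le C\big(\Theta+\|\nu\|_2^2\big),\qquad\|\mathsf g\|_2^2\le C\big(\Theta+\|\nu\|_2^2+\zeta_0^2/\gamma\big). \tag{10}$$

**Proof of Theorem 2.** Here $\nu=0$, so (10) gives the first claim.

For the second claim we use Chebyshev acceleration (Scaman et al. 2017). Let $\mathcal T_R$ be the Chebyshev polynomial of degree $R$, and replace $W$ by
$$\widetilde W=\frac{I+\mathcal T_R(W/(1-\gamma))}{1+\mathcal T_R(1/(1-\gamma))}.$$
This matrix fixes $\mathbf 1$, and its other eigenvalues lie in $[0,2/(2+R^2\gamma)]$. For the stated $R$, its gap is at least $c_p$.

Each $P_t$ has degree at most $t$ in $\widetilde W$, so the method satisfies Definition 2 with order $p$. Take $\eta L=c_p(L\Delta/\zeta_0^2)^{1/(2p+4)}$. The sum of squared gradients is then at most $C_pL\Delta(\zeta_0^2/(L\Delta))^{1/(2p+4)}$. Dividing by $\epsilon^2$ and multiplying by $R\le n$ proves the claim. ∎

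**Proof of Theorem 3.** Let $Z_j=N_j$ at restarts, and $Z_j=N_j-N_{j-1}$ at other times. These matrices are martingale differences with conditionally independent columns. Put
$$V=\sum_{j<K}\mathbb E|Z_j|^2,\qquad Y=\sum_{k<K}\mathbb E|X_k-X_{k-1}|^2.$$
Both are finite, and Assumption 1 gives
$$V\le L^2Y/S_2+\lceil K/q\rceil\sigma^2/S_1. \tag{11}$$

The term $Z_j$ stays in $N_k$ for $j\le k<j'$, where $j'$ is the first restart after $j$. Its contribution to $X_k$ is therefore $-Z_j(U_{k-j}-U_{k-j'})(W)$. Orthogonality of the $Z_j$ gives
$$\mathbb E\|u\|_2^2\le4\|\mu\|_2^2V,\qquad\sum_{k<K}\mathbb E\|N_k\mathbf 1/n\|^2\le\frac qnV.$$
By (4) and $q\ge n$,
$$\mathbb E\|\nu\|_2^2\le C(s^2+q/n)V\le CqV/n. \tag{12}$$

Next, $X_k-X_{k-1}=-\sum_{j<k}(G_j-G_{j-1})P_{k-j}(W)$. The mean of this matrix is $-\eta\bar g_{k-1}$. For its projection by $\Pi$, split $G_j-G_{j-1}$ into the initial gradient, the increments of $\partial f(X_j)$, and the noise. This gives
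$$\sqrt Y\le\eta\,(\mathbb E\|\mathsf g\|_2^2)^{1/2}+\|\pi\|_2\zeta_0+L\|\pi\|_1\sqrt Y+2\|\pi\|_2\sqrt V.$$
By (4), $Y\le C\eta^2\big(\mathbb E\|\mathsf g\|_2^2+(\zeta_0^2+V)/\gamma\big)$.

Substitute this into (11). The coefficient of $V$ on the right is at most $Cs^2$, so that term can be absorbed for small $c_1$. With (12), (10) and $K\ge q$, we obtain
$$\mathbb E\|\nu\|_2^2\le C\chi\big(\Theta+\mathbb E\|\nu\|_2^2+\zeta_0^2/\gamma\big)+\frac{CK\sigma^2}{nS_1}.$$
For small $c_1$, the term $\mathbb E\|\nu\|_2^2$ on the right can also be absorbed. The first bound in (10) completes the proof. ∎

## D Proof of Theorem 4(b)

We may assume $\zeta_0>0$. The hypotheses imply $q\ge Cn/\gamma\ge2n^2$ and $\eta Lq\ge1$.

*The oracle.* The variable is $(e,v,y,y')\in\mathbb R^2\times\mathbb R^3$. Let $a_i$ be the columns of $A^\circ$, and let $f_i=\langle a_i,e\rangle+f(v,y,y')$. The $(L/2)$-smooth function $f$ is chosen below. Put
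$$\delta=\frac{\eta L\zeta_0}{2\sqrt\gamma}(1-\gamma)^{q/2},\qquad\phi(x)=\operatorname{sign}(x)\min\{(|x|-\delta)_+,\sigma\}.$$
The oracle adds $\xi\,\phi\big(L\langle a_i,e\rangle/(2\zeta_0)\big)$ to the $v$-coordinate of $\nabla f_i$, where $\xi$ is standard normal. It satisfies Assumption 1.

The $e$-gradient is constant, so $e_{k,i}=-U_k(\lambda_2)a_i$. At time $k$, every worker thus has the deterministic noise amplitude
$$m_k=\phi\big(-L\zeta_0U_k(\lambda_2)/2\big).$$
By (3), the cap $\sigma$ is inactive, and $m_k=0$ for $k=0$ and for all $k\ge q$. Moreover,
$$\tfrac12L\zeta_0|P_k(\lambda_2)|-2\delta\le|m_k-m_{k-1}|\le\tfrac12L\zeta_0|P_k(\lambda_2)|.$$
Since $q\ge Cn/\gamma$, we have $\delta\le10^{-4}\eta L\zeta_0$.

The SPIDER error $N_k$ lies in the $v$-coordinate, and it vanishes for $k\ge q$. For $k<q$, its entries are independent Gaussian random walks with step variances $(m_k-m_{k-1})^2/S_2$. Put
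$$b=\frac{\eta L\zeta_0}{\sqrt{n\gamma S_2}}.$$

In the centered Gaussian $\sum_{k<q}N_k\mathbf 1/n$, each step with index at most $n^2$ is counted at least $q/2$ times. By (5), the variance is at least $cq^2b^2$. Doob's inequality and (4) give $\mathbb E\max_k|N_k|^2\le nb^2$. So there is an absolute constant $c_2\le1$ such that, with probability at least $1/4$,
$$\Big|\sum_{k<q}N_k\mathbf 1/n\Big|\ge c_2qb\qquad\text{and}\qquad\max_k|N_k|\le2\sqrt n\,b. \tag{13}$$

*The loss.* Let $D=c_2\eta qb/4$ and $B=D^2/(400\eta q)$, so that $B/\eta=c\chi\zeta_0^2/\gamma$. With $\psi(x)=(1-\sin x)/2$, define
$$f=\Delta\,\psi(12\epsilon y/\Delta)+B\,\theta(|v|/D)\,\psi(12\epsilon y'/B).$$
If $B\le\Delta$, omit the second term. We have $f\ge0$ and $f(0)\le\Delta$. The function is $(L/2)$-smooth because $B\le LD^2/400$ and $\epsilon^2\le cL\Delta$.

The derivatives in $y$ and $y'$ have absolute value at most $6\epsilon$. Hence $|\bar y_k|,|\bar y'_k|\le6\eta\epsilon k$. It follows that $|\partial_yf(\bar x_k)|\ge3\epsilon$ for all $k\le\Delta/(72\eta\epsilon^2)$. This covers every $k\le q$, and it proves the claim when $B\le\Delta$.

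Now let $B>\Delta$, and suppose that (13) holds. We have $|\partial_vf|\le D/(100\eta q)\le b$. The noise moves the average by at least $4D$, so $|\bar v_q|\ge3D$.

Let $k\ge q$, and suppose that all $v$-gradients vanish at the times $q,\dots,k-1$. Then $\bar v_k=\bar v_q$, and
$$\max_i|v_{k,i}-\bar v_k|\le\sqrt n\,\|\pi\|_1\,(2\sqrt n\,b+b)\le\frac{6\eta nb}\gamma\le D.$$
So all $v$-gradients vanish at time $k$ as well. By induction, $\theta(|\bar v_k|/D)=1$ for all $k\ge q$.

Consequently, $|\partial_{y'}f(\bar x_k)|\ge3\epsilon$ for $q\le k\le B/(72\eta\epsilon^2)$. For $K\le B/(72\eta\epsilon^2)$, we conclude that
$$\mathbb E\min_{k<K}\|\nabla f(\bar x_k)\|^2\ge\tfrac94\epsilon^2>\epsilon^2.\qquad∎$$

## E Proof of Corollary 1

Let $l_\Lambda$ be the expression in brackets in Corollary 1.

*Lower bound.* Since $s\le c_1$, Theorem 4(a) gives
$$K\epsilon^2\ge c\Big(\frac{L\Delta}{\gamma s}+s^3\zeta_0^2\Big).$$
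This is at least a constant times each of the first two terms of $l_\Lambda$.

Each worker draws at least $\max\{KS_2/2,\,KS_1/q\}$ samples. Combining the budget with $K\ge c\Delta/(\eta\epsilon^2)$ and the lower bound on $S_1$ gives
$$S_2\le\frac{C\Lambda\eta L\sigma}{n\epsilon},\qquad q\ge\frac{c\sigma}{\Lambda\eta L\epsilon}.$$
Hence $\chi\ge c/\Lambda^2$.

Since $\chi\le1$, we also have $q\le C\Lambda\sigma/(\eta L\epsilon)$. So for small $\epsilon$, uniformly over the parameters, $q$ lies in the range of Theorem 4(b). That theorem gives the third term.

*Upper bound.* Let $c_3$ be a small absolute constant, and choose
$$\eta=\frac{\min\{c_1,c_3^2\}\Delta}{l_\Lambda},\qquad S_1=\Big\lceil\frac{2C_1\sigma^2}{n\epsilon^2}\Big\rceil,\qquad S_2=\Big\lceil\frac{c_3\Lambda\eta L\sigma}{n\epsilon}\Big\rceil,\qquad q=\Big\lceil\frac{\sigma}{c_3\Lambda\eta L\epsilon}\Big\rceil.$$
For small $\epsilon$ we have $\chi\le2/(c_3\Lambda)^2$. The parameters are therefore admissible when $\Lambda\ge C$.

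Moreover, $s^3\zeta_0^2\le l_\Lambda$ and $\chi\zeta_0^2/\gamma\le2l_\Lambda/c_3^2$, so $l_*\le4\Delta/\eta$. By Theorem 3,
$$K=\Big\lceil\frac{8C_1\Delta}{\eta\epsilon^2}\Big\rceil=\mathcal O(l_\Lambda\epsilon^{-2})$$
iterations suffice. Each worker draws at most
$$KS_2+(K/q+1)S_1\le Cc_3\frac{\Lambda L\Delta\sigma}{n\epsilon^3}+S_1$$
samples. This is within the budget for small $c_3$ and small $\epsilon$. ∎
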